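\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\newcommand{\cR}{\mathcal{R}}

\title{Step size limits for the preconditioned third-order implicit-explicit algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the preconditioned third-order implicit-explicit algorithm of Wu and Sun for minimizing the sum of a convex function $H$ and an $L$-smooth function $F$. They proved global convergence under the Kurdyka-\L ojasiewicz property for step sizes $\delta t<8/(77L)$. We prove it for $\delta t<6/(7L)$, a range $8.25$ times as long, with arbitrary extrapolation parameters in $[0,1]$. An orbit of period six shows that this bound cannot be raised by more than $7.2\%$. If $H$ is quadratic, or if $F+\frac L4\|\cdot\|^2$ is convex, we obtain convergence for $\delta t<80/(77L)$. This is ten times the known bound, and it is optimal. Local rates are given in terms of the Kurdyka-\L ojasiewicz exponent of the objective.
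\end{abstract}

\paragraph{MSC codes.} 65K10, 65L06, 65L20, 90C26

\section{Introduction}\label{sec:intro}

Consider the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in X}E(x)=H(x)+F(x)
\end{equation}
on a real Hilbert space $X$ of finite dimension. Throughout, $H$ is proper, closed and convex, the gradient $f=\nabla F$ is Lipschitz continuous with constant $L>0$, and $\inf E>-\infty$.

Wu and Sun \cite{WS} built an algorithm for \eqref{eq:problem}, called 3BapDCA$_{\mathrm e}$, from the third-order implicit-explicit (IMEX) backward differentiation formula (BDF) \cite{ARW}. They added extrapolation in the manner of \cite{WCP} and preconditioning in the manner of \cite{DS}. With $y^n=x^n+\beta_n(x^n-x^{n-1})$ and a symmetric positive semi-definite operator $M$, the new iterate is determined by
\begin{equation}\label{eq:scheme}
\begin{aligned}
0\in{}&\frac{12}{11\delta t}\Big[\frac{11}{6}x^{n+1}-3x^n+\frac32x^{n-1}-\frac13x^{n-2}\Big]+M(x^{n+1}-y^n)\\
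&+\partial H(x^{n+1})+3f(x^n)-3f(x^{n-1})+f(x^{n-2}).
\end{aligned}
\end{equation}
The usual time step of the BDF scheme is $\tau=11\delta t/12$. Their main result \cite[Theorem 1]{WS} says that $\{x^n\}_n$ has finite length and converges to a critical point of $E$ when
\[
\delta t<\frac{8}{77L}\approx\frac{0.104}{L}.
\]
It assumes that $E$ is level-bounded, that $\beta_n\ge0$ and $\sup_n\beta_n<1$, and that the Kurdyka-\L ojasiewicz (KL) property holds for an auxiliary function
\begin{equation}\label{eq:A}
A(x,x',x'')=E(x)+\mathcal Q(x-x',x'-x''),
\end{equation}
where $\mathcal Q$ is a specific positive definite quadratic form.

The closest other results concern gradient flows and have $M=0$. For fully implicit BDF schemes, convergence to equilibrium is studied in \cite{BPA,Pierre}, and Pierre \cite{Pierre} found the best coercivity constant $95/96$ of the quadratic form of BDF3. For IMEX schemes, dissipation of a modified energy is proved in \cite{LQY} for a thin film model, and by Quan, Wang, Wang and Xu \cite{QWWX1,QWWX2} for general multistep methods with quadratic $H$. Applied to \eqref{eq:scheme}, \cite[Theorem 3.1]{QWWX1} requires $\tau L\le\frac27\cdot\frac{95}{96}$, that is, $\delta t\le 95/(308L)\approx0.308/L$. On the other side, the scalar linear test equation loses asymptotic stability only at $\tau L=20/21$, that is, at $\delta t=80/(77L)\approx1.039/L$.

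We close this gap for two classes of problems and nearly close it in general. For differentiable $H$, let $D_H(x,x')=H(x)-H(x')-\langle\nabla H(x'),x-x'\rangle$. Theorem \ref{thm:global} gives global convergence under any one of the following conditions:
\begin{itemize}
\item[(S1)] $\delta t<\dfrac{6}{7L}=\dfrac{66}{77L}$;
\item[(S2)] $\delta t<\dfrac{80}{77L}$, $H$ is differentiable on $X$, and $2D_H(x,x')\le5D_H(x',x)$ for all $x,x'\in X$;
\item[(S3)] $\delta t<\dfrac{80}{77L}$, and $F+\dfrac L4\|\cdot\|^2$ is convex.
\end{itemize}
The operator $M$ and the parameters $\beta_n\in[0,1]$ are arbitrary, and the KL property is needed only for $E$. Condition (S1) puts no further assumption on the problem. Condition (S2) covers every convex quadratic $H$, since $D_H$ is then symmetric. This is the setting of the preconditioned linear iterations in \cite{WS}, and of \cite{QWWX1,QWWX2}. Condition (S3) allows nonsmooth $H$ and nonconvex $F$.

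The constant in (S2) and (S3) is optimal (Proposition \ref{prop:linear}). It is not valid for all problems \eqref{eq:problem}: Theorem \ref{thm:cycle} gives a nonconvergent sequence for every $\delta t\ge192/(209L)$. The best constant for the general problem therefore lies between $6/7\approx0.857$ and $192/209\approx0.919$. We do not determine its exact value.

The proof uses two established tools. One is to test a multistep scheme with a combination of increments \cite{NO,QWWX2}. The other is to add up convexity inequalities between iterates that need not be consecutive, as in the Zames--Falb method \cite{ZF,LRP} and in performance estimation \cite{THG,RGP}. Our contribution is to find combinations that reach the step sizes above and remain compatible with arbitrary $M$ and varying $\beta_n$. Under (S2), the test vector contains a future increment. We handle this by estimating stopped copies of the sequence, so that no monotone auxiliary energy is needed.

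Section \ref{sec:analysis} contains the global and local convergence theory. Section \ref{sec:examples} gives the two counterexamples and revisits the models of \cite{WS}. Section \ref{sec:conclusion} records what remains open.

\section{Convergence analysis for large step sizes}\label{sec:analysis}

\subsection{Preliminary}

The limiting subdifferential of $E$ is $\partial E=\partial H+f$, and $\bar x$ is critical if $0\in\partial E(\bar x)$. We call $E$ level-bounded if all its sublevel sets are bounded. This implies $\inf E>-\infty$. We write $\langle x,x'\rangle_M=\langle Mx,x'\rangle$ and $\|x\|_M^2=\langle x,x\rangle_M$.

\begin{definition}[KL function and KL exponent, see \cite{BST}]
The function $E$ has the KL property at a critical point $\bar x$ if there are $\nu>0$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that
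\begin{equation}\label{eq:KL}
\psi'\big(E(x)-E(\bar x)\big)\dist(0,\partial E(x))\ge1
\end{equation}
for all $x$ near $\bar x$ with $0<E(x)-E(\bar x)<\nu$. It is a KL function if this holds at every critical point. It has KL exponent $\theta\in[0,1)$ at $\bar x$ if one can take $\psi(T)=cT^{1-\theta}$ with $c>0$.
\end{definition}

We use three known facts.
\begin{itemize}
\item[(F1)] Proper closed semi-algebraic functions are KL functions \cite{BST}.
\item[(F2)] Suppose that $E$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$. Then one pair $(\nu,\psi)$ and one neighborhood of $\Omega$ serve in \eqref{eq:KL} for all $\bar x\in\Omega$ \cite[Lemma 6]{BST}.
\item[(F3)] If $\Psi$ is continuously differentiable, and both $\Psi$ and $\frac\kappa2\|\cdot\|^2-\Psi$ are convex for some $\kappa>0$, then for all $x,x'\in X$ \cite[Theorem 2.1.5]{Nes}
\[
\langle\nabla\Psi(x),x'-x\rangle+\frac1{2\kappa}\|\nabla\Psi(x')-\nabla\Psi(x)\|^2\le\Psi(x')-\Psi(x).
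\]
\end{itemize}

Algorithm \ref{alg} states the method. Its subproblem is strongly convex, and \eqref{eq:scheme} is its optimality condition. The parameter $\alpha$ in the difference-of-convex description of \cite{WS} has no effect on the iterates and is omitted. The $\beta_n$ may depend on the iterates, so restart rules are included.

\begin{algorithm}[ht]
\caption{The method 3BapDCA$_{\mathrm e}$ of \cite{WS}, with general starting points and extrapolation}\label{alg}
\begin{algorithmic}[1]
\State Fix $x^{-2},x^{-1},x^0\in X$, $\delta t>0$ and $M\succeq0$. Repeat the following steps for $n=0,1,2,\dots$
\State Pick $\beta_n\in[0,1]$ and put $y^n=x^n+\beta_n(x^n-x^{n-1})$.
\State Put $\mu^n=\frac{14}{11\delta t}(x^n-x^{n-1})-\frac{4}{11\delta t}(x^{n-1}-x^{n-2})-3f(x^n)+3f(x^{n-1})-f(x^{n-2})$.
\State Compute $x^{n+1}=\arg\min_x\big\{H(x)+\frac1{\delta t}\|x-x^n\|^2-\langle\mu^n,x\rangle+\frac12\|x-y^n\|_M^2\big\}$.
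\end{algorithmic}
\end{algorithm}

Replacing $(H,F,M,\delta t)$ by $(H/L,F/L,M/L,L\delta t)$ changes neither the iterates nor the hypotheses. In the proofs of this section we therefore take $L=1$, and we put
\[
s=\frac{12}{11\delta t}.
\]
Set $\beta_n=0$ for $n<0$. For a sequence $u$ with increments $a^n=u^n-u^{n-1}$, define
\begin{equation}\label{eq:R}
\begin{aligned}
\cR^n(u)={}&s\Big(\frac{11}6a^n-\frac76a^{n-1}+\frac13a^{n-2}\Big)+M(a^n-\beta_{n-1}a^{n-1})\\
&+3f(u^{n-1})-3f(u^{n-2})+f(u^{n-3}).
\end{aligned}
\end{equation}
Then \eqref{eq:scheme} says that
\begin{equation}\label{eq:w}
w^n:=-\cR^n(x)\in\partial H(x^n),\qquad n\ge1.
\end{equation}
There is a constant $C_0$, independent of $n$, such that
\begin{equation}\label{eq:Rlip}
\|\cR^n(u)-\cR^n(\tilde u)\|\le C_0\max_{0\le i\le3}\|u^{n-i}-\tilde u^{n-i}\|.
\end{equation}
Put
\[
d^n=x^n-x^{n-1},\qquad \Delta_n=\big(\|d^n\|^2+\|d^{n-1}\|^2+\|d^{n-2}\|^2\big)^{1/2},\qquad C_1=\sqrt3\,C_0 .
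\]
On the constant sequence with value $x^n$, the map $\cR^n$ equals $f(x^n)$. Hence \eqref{eq:Rlip} gives
\begin{equation}\label{eq:relerr}
\dist(0,\partial E(x^n))\le\|w^n+f(x^n)\|\le C_1\Delta_n,\qquad n\ge1.
\end{equation}

The three conditions are treated together, using the numbers in Table \ref{tab:data}. In each case $s>s_0$. Moreover, the function
\[
\Psi=\tfrac12\|\cdot\|^2-F
\]
satisfies the hypothesis of (F3) with the listed $\kappa$, because $\frac\kappa2\|\cdot\|^2-\Psi=F+\frac{\kappa-1}2\|\cdot\|^2$. Sums over $j$ below run over $\{1,-1,-2,-3\}$. In every row of the table,
\begin{equation}\label{eq:norm}
p+r+q=1,\qquad \sum_jj\lambda_j=1 .
\end{equation}

\begin{table}[ht]
\centering
\caption{Test coefficients $p,r,q$ and weights $\lambda_j$.}\label{tab:data}
\begin{tabular}{cccccccccc}
\toprule
 & $s_0$ & $\kappa$ & $p$ & $r$ & $q$ & $\lambda_1$ & $\lambda_{-1}$ & $\lambda_{-2}$ & $\lambda_{-3}$\\
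\midrule
(S1) & $14/11$ & $2$ & $0$ & $1$ & $0$ & $5/2$ & $29/25$ & $2/25$ & $3/50$\\
(S2) & $21/20$ & $2$ & $2/7$ & $5/7$ & $0$ & $31/14$ & $11/14$ & $3/14$ & $0$\\
(S3) & $21/20$ & $3/2$ & $0$ & $4/5$ & $1/5$ & $14/5$ & $7/5$ & $1/5$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Introduce the Laurent polynomials
\[
\rho=\frac{11}6-\frac76z^{-1}+\frac13z^{-2},\qquad \gamma=3z-3z^2+z^3,\qquad k=pz+r+qz^{-1},\qquad\sigma_j=\frac{z^j-1}{1-z^{-1}} .
\]
Thus $\sigma_1=z$, $\sigma_{-1}=-1$, $\sigma_{-2}=-1-z^{-1}$ and $\sigma_{-3}=-1-z^{-1}-z^{-2}$. By \eqref{eq:norm}, both $\gamma k$ and $\sum_j\lambda_j\sigma_j$ equal $1$ at $z=1$. So there are real Laurent polynomials $G$ and $B$ with
\begin{equation}\label{eq:GB}
\gamma k=\frac{1+z}2+(1-z)G=\sum_j\lambda_j\sigma_j-(1-z)B .
\end{equation}
On the unit circle, put
\[
P=\re(\rho\bar k),\qquad Q=\re G,\qquad\Lambda=\sum_j\lambda_j|\sigma_j|^2\ge\lambda_1>0 .
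\]
Our step size bounds come from the following inequality.

\begin{lemma}\label{lem:poly}
For each row of Table \ref{tab:data} and all $|z|=1$,
\[
P\ge\frac23\qquad\text{and}\qquad D:=(s_0P+Q)\Lambda-\frac\kappa2|B|^2\ge0 .
\]
\end{lemma}

\begin{proof}
Let $t=2-z-z^{-1}\in[0,4]$. Then
\begin{gather*}
z^2+z^{-2}=2-4t+t^2,\qquad z^3+z^{-3}=2-9t+6t^2-t^3,\\
z^4+z^{-4}=2-16t+20t^2-8t^3+t^4,\\
\Lambda=\lambda_1+\lambda_{-1}+\lambda_{-2}(4-t)+\lambda_{-3}(3-t)^2 .
\end{gather*}
The functions $G,P,Q$ are the averages, with weights $p,r,q$, of the rows of the following array:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
k&G&P&Q\\\hline
z&-\frac12-z+2z^2-z^3&1-\frac1{12}t+\frac5{12}t^2-\frac16t^3&-\frac12+t-2t^2+\frac12t^3\\
1&-\frac12+2z-z^2&1-\frac1{12}t+\frac16t^2&\frac12+t-\frac12t^2\\
z^{-1}&\frac52-z&1-\frac{13}{12}t&\frac32+\frac12t
\end{array}
\]

\emph{Case} (S1). Here $P\ge1-t/12\ge2/3$. All decimals below are exact. We have
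\begin{align*}
66(s_0P+Q)&=117+59t-19t^2,\\
\Lambda&=4.52-0.44t+0.06t^2,\\
B&=z^2-2z-1.5-0.2z^{-1}-0.06z^{-2},\\
|B|^2&=7.6176+4.408t-2.69t^2+0.56t^3-0.06t^4 .
\end{align*}
Therefore
\begin{align*}
66D&=26.0784-75.728t+72.72t^2-25.06t^3+2.82t^4\\
&=2.82\,(t^2-4.45t+3.04)^2+t\,(0.038t^2-0.26865t+0.56992)+0.017088 .
\end{align*}
The last quadratic is positive, since $0.26865^2<0.073<0.086<4\cdot0.038\cdot0.56992$.

\emph{Case} (S2). Here $P=1-\frac1{12}t+\frac1{21}t^2(5-t)\ge2/3$ and $14Q=3+14t-13t^2+2t^3$. We have
\begin{align*}
560(s_0P+Q)&=(4-t)(177+172t-52t^2),\\
14\Lambda&=54-3t,\\
14B&=(1+z)(4z^2-2z-14-3z^{-1}),\\
196|B|^2&=(4-t)(225+246t-122t^2+12t^3).
\end{align*}
Therefore
\begin{align*}
7840D&=(4-t)(558-1083t+1556t^2-324t^3)\\
&=(4-t)\big[81(4-t)(2t-1)^2+64t(4-t)+38t+234\big]\ge0 .
\end{align*}

\emph{Case} (S3). Here $P=1-\frac{17}{60}t+\frac2{15}t^2\ge1-\frac{289}{1920}>2/3$ and $10Q=7+9t-4t^2$. We have
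\begin{align*}
400(s_0P+Q)&=(4-t)(175+104t),&5\Lambda&=25-t,\\
5B&=(1+z)(4z-11-z^{-1}),&25|B|^2&=(4-t)(64+49t-4t^2).
\end{align*}
Therefore $2000D=(4-t)(535-515t+136t^2)$. This is nonnegative, since $515^2=265225<291040=4\cdot535\cdot136$.
\end{proof}

\subsection{Global convergence}

By a \emph{path} we mean a sequence $(u^n)_{n\in\mathbb Z}$ in $X$ whose increments $a^n=u^n-u^{n-1}$ satisfy $\sum_n\|a^n\|<\infty$. A path has limits $u^{-\infty}$ and $u^{+\infty}$. Its \emph{test vectors} are
\[
v^n=pa^{n+1}+ra^n+qa^{n-1}.
\]
The next two lemmas hold for every path, whether or not it is generated by the algorithm. The first one deals with preconditioning and extrapolation.

\begin{lemma}\label{lem:M}
For every path and all $\beta_n\in[0,1]$,
\[
\sum_{n\in\mathbb Z}\langle a^n-\beta_{n-1}a^{n-1},v^n\rangle_M\ge0 .
\]
\end{lemma}

\begin{proof}
We bound each term from below by a telescoping expression that does not depend on $\beta_{n-1}$. The term is affine in $\beta=\beta_{n-1}$, so it suffices to check $\beta=0$ and $\beta=1$. Write $(a,b,c)=(a^{n+1},a^n,a^{n-1})$.

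In cases (S1) and (S3), the quantity
\[
\langle b-\beta c,rb+qc\rangle_M-\tfrac12\big(\|b\|_M^2-\|c\|_M^2\big)
\]
equals $(r-\frac12)\|b-c\|_M^2$ for $\beta=1$. For $\beta=0$ it equals $\frac12\|c+qb\|_M^2+(r-\frac12-\frac{q^2}2)\|b\|_M^2$. Both values are nonnegative.

In case (S2), let $U(a,b)=-\|a\|_M^2+2\langle a,b\rangle_M+\frac52\|b\|_M^2$. The quantity
\[
\langle b-\beta c,2a+5b\rangle_M-\big(U(a,b)-U(b,c)\big)
\]
equals $\|a-c\|_M^2+\frac32\|b-c\|_M^2$ for $\beta=1$. For $\beta=0$ it equals $\|a\|_M^2+\|b+c\|_M^2+\frac12\|b\|_M^2+\frac32\|c\|_M^2$.

Since $a^n\to0$ as $n\to\pm\infty$, the telescoping expressions sum to zero.
\end{proof}

\begin{lemma}\label{lem:path}
Assume one of {\rm(S1)--(S3)} and let $\varepsilon=\frac23(s-s_0)>0$. Every path satisfies
\begin{equation}\label{eq:path}
\sum_{n\in\mathbb Z}\langle\cR^n(u),v^n\rangle\ge F(u^{+\infty})-F(u^{-\infty})+\varepsilon\sum_{n\in\mathbb Z}\|a^n\|^2 .
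\end{equation}
\end{lemma}

\begin{proof}
Let $z$ act on sequences as the shift $(za)^n=a^{n+1}$, so that $a=(1-z^{-1})u$ and $v=ka$. Write $(b,c)=\sum_n\langle b^n,c^n\rangle$ when one sequence is bounded and the other is summable. For this pairing, the adjoint of $z$ is $z^{-1}$. For a function $\Phi$ on $X$, write $[\Phi]=\Phi(u^{+\infty})-\Phi(u^{-\infty})$.

Put $g^n=\nabla\Psi(u^n)=u^n-f(u^n)$ and $e=(1-z^{-1})g$. Then $g$ is bounded and $e$ is summable. By \eqref{eq:R} and Lemma \ref{lem:M}, the left side of \eqref{eq:path} is at least
\[
J:=s(\rho a,ka)+(u,\gamma ka)-(g,\gamma ka).
\]
The first identity in \eqref{eq:GB} gives
\begin{equation}\label{eq:quadpart}
(u,\gamma ka)=\sum_n\Big\langle\frac{u^n+u^{n-1}}2,a^n\Big\rangle+(a,Ga)=\big[\tfrac12\|\cdot\|^2\big]+(a,Ga).
\end{equation}

Next, apply (F3) with $x=u^n$ and $x'=u^{n+j}$, and sum over $n$. Since $u^{n+j}-u^n=(\sigma_ja)^n$ and $g^{n+j}-g^n=(\sigma_je)^n$, we get
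\[
(g,\sigma_ja)+\frac1{2\kappa}(\sigma_je,\sigma_je)\le j[\Psi].
\]
Multiply by $\lambda_j\ge0$ and add. With \eqref{eq:norm} and the second identity in \eqref{eq:GB}, this yields
\begin{equation}\label{eq:convpart}
-(g,\gamma ka)\ge-[\Psi]+(e,Ba)+\frac1{2\kappa}\sum_j\lambda_j(\sigma_je,\sigma_je).
\end{equation}

Let $\hat a(z)=\sum_na^nz^{-n}$, and define $\hat e$ likewise. Combining \eqref{eq:quadpart} and \eqref{eq:convpart} with Parseval's identity on the circle $z=\exp(\mathrm i\phi)$, we obtain
\begin{align*}
J-[F]&\ge\frac1{2\pi}\int_0^{2\pi}\Big((sP+Q)\|\hat a\|^2-|B|\,\|\hat a\|\,\|\hat e\|+\frac{\Lambda}{2\kappa}\|\hat e\|^2\Big)\,d\phi\\
&\ge\frac1{2\pi}\int_0^{2\pi}\Big(sP+Q-\frac{\kappa|B|^2}{2\Lambda}\Big)\|\hat a\|^2\,d\phi .
\end{align*}
The last bracket equals $(s-s_0)P+D/\Lambda$, which is at least $\varepsilon$ by Lemma \ref{lem:poly}.
\end{proof}

We now apply \eqref{eq:path} to a finite piece of the iteration. The piece is extended to a path in such a way that all test vectors outside it vanish.

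\begin{proposition}\label{prop:descent}
Assume one of {\rm(S1)--(S3)}. Let $\{x^n\}_n$ be generated by Algorithm \ref{alg}, and put $\bar x^N=x^N-qd^N$. There is a constant $C_2$ such that, for all $N>m\ge1$,
\begin{equation}\label{eq:descent}
E(\bar x^N)+\frac\varepsilon2\sum_{n=m+1}^N\|d^n\|^2\le E(x^m)+C_2\Delta_m^2 .
\end{equation}
\end{proposition}

\begin{proof}
Define a path by
\[
u^n=x^m\quad(n\le m),\qquad u^n=x^n\quad(m\le n\le N),\qquad a^n=-\frac qr\,a^{n-1}\quad(n>N).
\]
If $q=0$, the path is constant from $N$ on. If $q>0$, then $p=0$, $r+q=1$ and $q/r=1/4$. In both cases
\[
u^{-\infty}=x^m,\qquad u^{+\infty}=\bar x^N,\qquad v^n=0\ \text{ for }n<m\text{ and for }n>N.
\]

We claim that
\begin{equation}\label{eq:Hpart}
\sum_{n=m}^N\langle w^n,v^n\rangle\ge H(\bar x^N)-H(x^m).
\end{equation}
In cases (S1) and (S3), we have $v^m=0$ and $v^n=(r-q)(u^n-u^{n-1})+q(u^n-u^{n-2})$, with $r\ge q\ge0$. For $m<n\le N$, the subgradient inequality gives
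\[
\langle w^n,v^n\rangle\ge\big(rH(u^n)+qH(u^{n-1})\big)-\big(rH(u^{n-1})+qH(u^{n-2})\big).
\]
All these values of $H$ are finite by \eqref{eq:w}. The right sides add up to $rH(x^N)+qH(x^{N-1})-H(x^m)$, and \eqref{eq:Hpart} follows from convexity. In case (S2), the left side of \eqref{eq:Hpart} equals
\begin{align*}
\sum_{n=m+1}^N\Big\langle\frac57w^n+\frac27w^{n-1},d^n\Big\rangle
={}&H(x^N)-H(x^m)\\
&+\frac17\sum_{n=m+1}^N\big(5D_H(x^{n-1},x^n)-2D_H(x^n,x^{n-1})\big).
\end{align*}
The last sum is nonnegative by assumption, and $\bar x^N=x^N$. This proves the claim.

For $m+3\le n\le N$ we have $\cR^n(u)=-w^n$. For the at most three other indices in $[m,N]$, \eqref{eq:Rlip} gives $\|\cR^n(u)+w^n\|\le C_1\Delta_m$. Let $\Sigma=(\sum_{n\in\mathbb Z}\|a^n\|^2)^{1/2}$, so that $\|v^n\|\le\Sigma$. From \eqref{eq:path} and \eqref{eq:Hpart} we get
\[
F(\bar x^N)-F(x^m)+\varepsilon\Sigma^2\le H(x^m)-H(\bar x^N)+3C_1\Delta_m\Sigma .
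\]
Young's inequality and $\Sigma^2\ge\sum_{n=m+1}^N\|d^n\|^2$ give \eqref{eq:descent} with $C_2=9C_1^2/(2\varepsilon)$.
\end{proof}

Estimate \eqref{eq:descent} does not make $E(x^n)$ monotone. It does bound the tails of $\sum_n\|d^n\|^2$, and we apply the KL inequality to these tails. Arguments of this type appear for parabolic equations in \cite{FS}.

\begin{theorem}[Global convergence]\label{thm:global}
Assume one of {\rm(S1)--(S3)}. Let $\{x^n\}_n$ be generated by Algorithm \ref{alg}, with any starting points, any $M\succeq0$ and any $\beta_n\in[0,1]$.
\begin{itemize}
\item[\rm(i)] The sequences $\|x^{n+1}-x^n\|$ and $\dist(0,\partial E(x^n))$, $n\ge1$, are square summable. If $E$ is level-bounded, then $\{x^n\}_n$ is bounded.
\item[\rm(ii)] $E(x^n)$ has a finite limit $\zeta$. Every cluster point $x^*$ of $\{x^n\}_n$ is critical and satisfies $E(x^*)=\zeta$.
\item[\rm(iii)] If $E$ is a KL function and $\{x^n\}_n$ is bounded, then $\sum_n\|x^{n+1}-x^n\|<\infty$ and $\{x^n\}_n$ converges to a critical point of $E$.
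\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $m=1$ in \eqref{eq:descent}. Since $E$ is bounded below, $\sum_n\|d^n\|^2<\infty$. Hence $\sum_n\Delta_n^2<\infty$, and \eqref{eq:relerr} applies. Also, $E(\bar x^N)$ is bounded above. If $E$ is level-bounded, then $\{\bar x^N\}_N$ is bounded, and so is $x^N=\bar x^N+qd^N$.

(ii) The convexity of $H$ and the smoothness of $F$ give
\[
E(\bar x^N)\ge E(x^N)-q\langle w^N+f(x^N),d^N\rangle-\frac{q^2}2\|d^N\|^2=E(x^N)-o(1).
\]
Let $\zeta=\limsup_NE(x^N)$. Letting $N\to\infty$ in \eqref{eq:descent}, we find
\begin{equation}\label{eq:tail}
\zeta+\frac\varepsilon2\sum_{n>m}\|d^n\|^2\le E(x^m)+C_2\Delta_m^2,\qquad m\ge1 .
\end{equation}
So $\zeta$ is finite and $\liminf_mE(x^m)\ge\zeta$. Thus $E(x^n)\to\zeta$.

Suppose that $x^{n_i}\to x^*$. Then $w^{n_i}\to-f(x^*)$ by \eqref{eq:relerr}. The graph of $\partial H$ is closed, so $x^*$ is critical. The inequality $H(x^*)\ge H(x^{n_i})+\langle w^{n_i},x^*-x^{n_i}\rangle$ and lower semicontinuity give $H(x^{n_i})\to H(x^*)$. Hence $E(x^*)=\zeta$.

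(iii) Put $T_m=\sum_{n\ge m-2}\|d^n\|^2$. Then $T_m$ decreases to $0$, and $T_m-T_{m+3}=\Delta_m^2$. We may assume that $T_m>0$ for all $m$, since otherwise the sequence is eventually constant. By \eqref{eq:tail}, there is $K>0$ with
\begin{equation}\label{eq:max}
T_m\le K\max\{E(x^m)-\zeta,\ \Delta_m^2\},\qquad m\ge1.
\end{equation}
The set $\Omega$ of cluster points is compact, and $\dist(x^m,\Omega)\to0$. By (ii), we can take $(\nu,\psi)$ from (F2). The function
\[
\chi(T)=2\sqrt{KT}+C_1K\psi(T/K),\qquad0\le T<K\nu,
\]
is concave and increasing, with $\chi'(T)=\sqrt{K/T}+C_1\psi'(T/K)$ for $T>0$. We claim that
\begin{equation}\label{eq:chi}
\chi'(T_m)\Delta_m\ge1\qquad\text{for all large }m.
\end{equation}
If $T_m\le K\Delta_m^2$, the first term of $\chi'$ suffices. Otherwise, \eqref{eq:max} gives $0<T_m/K\le E(x^m)-\zeta<\nu$ for large $m$. Since $\psi'$ is nonincreasing, \eqref{eq:KL} and \eqref{eq:relerr} then yield
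\[
1\le\psi'(E(x^m)-\zeta)\,C_1\Delta_m\le C_1\psi'(T_m/K)\Delta_m .
\]
This proves \eqref{eq:chi}.

By concavity, $\chi(T_m)-\chi(T_{m+3})\ge\chi'(T_m)\Delta_m^2\ge\Delta_m$. Summing, we obtain for large $m$
\begin{equation}\label{eq:length}
\sum_{n\ge m}\|d^n\|\le\sum_{n\ge m}\Delta_n\le3\chi(T_m)<\infty .
\end{equation}
So $\{x^n\}_n$ converges, and its limit is critical by (ii).
\end{proof}

\begin{remark}\label{rem:A}
The hypotheses of \cite[Theorem 1]{WS} imply those of Theorem \ref{thm:global}(iii) under (S1). Indeed, the function \eqref{eq:A} satisfies $A(x,x,x)=E(x)$ and $\partial A(x,x,x)=\partial E(x)\times\{0\}\times\{0\}$. A KL inequality for $A$ at $(\bar x,\bar x,\bar x)$ thus restricts to one for $E$ at $\bar x$, with the same $\psi$. Parts (i) and (ii) also give $A(x^{n+1},x^n,x^{n-1})\to\zeta$ and $\dist(0,\partial A(x^{n+1},x^n,x^{n-1}))\to0$. We do not claim that $A$ decreases monotonically for the larger step sizes.
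\end{remark}

\subsection{Local convergence}

The rates have the form found by Attouch and Bolte \cite{AB}. By Remark \ref{rem:A}, any KL exponent of $A$ is also one of $E$. The next result therefore extends the linear and sublinear rates of \cite[Theorem 2]{WS} to (S1)--(S3).

\begin{theorem}[Local convergence rate]\label{thm:rate}
In the setting of Theorem \ref{thm:global}{\rm(iii)}, suppose that $E$ has KL exponent $\theta$ at the limit $x^*$.
\begin{itemize}
\item[\rm(i)] If $\theta\in[0,\frac12]$, then $\|x^n-x^*\|=O(\eta^n)$ for some $\eta\in(0,1)$.
\item[\rm(ii)] If $\theta\in(\frac12,1)$, then $\|x^n-x^*\|=O\big(n^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may again assume that $T_m>0$ for all $m$. In the preceding proof $\Omega=\{x^*\}$, so we can take $\psi(T)=cT^{1-\theta}$. Let $\vartheta=\max\{\theta,\frac12\}$. By \eqref{eq:chi} and \eqref{eq:length}, there is $C_3>1$ such that, for large $m$,
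\begin{equation}\label{eq:rec}
T_m^{2\vartheta}\le C_3(T_m-T_{m+3}),\qquad\|x^m-x^*\|\le C_3T_m^{1-\vartheta}.
\end{equation}

(i) For $\vartheta=\frac12$, the first inequality reads $T_{m+3}\le(1-1/C_3)T_m$. The second one then gives the linear rate.

(ii) For $\vartheta=\theta>\frac12$, the convexity of $T\mapsto T^{1-2\theta}$ gives
\[
T_{m+3}^{1-2\theta}-T_m^{1-2\theta}\ge(2\theta-1)T_m^{-2\theta}(T_m-T_{m+3})\ge\frac{2\theta-1}{C_3}.
\]
Hence $T_m=O(m^{-1/(2\theta-1)})$, and the second inequality in \eqref{eq:rec} gives the claim.
\end{proof}

The remaining case of \cite[Theorem 2]{WS}, in which $A$ has exponent $0$ at $(x^*,x^*,x^*)$, does not occur. Indeed, $A(x^*,x^*,x'')>E(x^*)$ for $x''\ne x^*$, while $\dist(0,\partial A(x^*,x^*,x''))\to0$ as $x''\to x^*$.

\section{Counterexamples and model problems}\label{sec:examples}

Both counterexamples below start from three equal points and use $M=0$, so that the $\beta_n$ play no role. Their objectives are level-bounded and semi-algebraic. By (F1), both $E$ and $A$ are then KL functions. One can make $L$ the least Lipschitz constant of $f$ by adding a coordinate $x'$, started at $0$, that contributes $\frac L2(x')^2$ to $F$.

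\subsection{The linear stability limit}

The first example is the classical alternating mode. Pierre \cite[Section 3.5]{Pierre} uses the same mode for the fully implicit scheme.

\begin{proposition}\label{prop:linear}
Let $\delta t\ge80/(77L)$. Take $X=\mathbb R$, $H=0$, $M=0$ and $F(x)=\frac{L'}2x^2$, where $L'=80/(77\delta t)\le L$. If $x^{-2}=x^{-1}=x^0\ne0$, then $\{x^n\}_n$ does not converge. Hence the step size range in {\rm(S2)} and {\rm(S3)} is optimal.
\end{proposition}

\begin{proof}
The scheme \eqref{eq:scheme} becomes $77x^{n+1}-6x^n-57x^{n-1}+26x^{n-2}=0$. With $I_n=77x^n-83x^{n-1}+26x^{n-2}$, this says that $I_{n+1}=-I_n$. Since $I_0=20x^0\ne0$, the sequence $I_n$ has no limit.
\end{proof}

\subsection{An orbit of period six}

For general $H$ and $F$, convergence fails before the linear stability limit is reached. Cycles on roots of unity, realized through the squared distance to a polygon, were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}. We adapt their device to an orbit that couples a rotation with the alternating mode.

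\begin{theorem}\label{thm:cycle}
For every $\delta t\ge192/(209L)$ there is a problem \eqref{eq:problem} on $\mathbb R^4$, with $E$ level-bounded and semi-algebraic, that has the following property. For $M=0$ and a suitable point $x^{-2}=x^{-1}=x^0\in\dom H$, the sequence $\{x^n\}_{n\ge3}$ is periodic with least period six.
\end{theorem}

\begin{proof}
It suffices to treat $L=1$ and $s=19/16$, that is, $\delta t=192/209$. The general case follows on multiplying $H$ and $F$ by $192/(209\delta t)\le L$.

\emph{Step 1: the smooth part.} Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $\omega=\exp(\mathrm i\pi/3)$ and $\eta=\sqrt{27/256}$. For $n\in\mathbb Z$, put
\[
c^n=\big(\omega^n,\ (-1)^n\eta\big),\qquad b^n=\Big(-\frac12\omega^n,\ \frac53(-1)^n\eta\Big).
\]
Let $\Pi$ be the projection onto the convex hull $\mathcal K$ of the six points $(c^n+b^n)/2$, and define
\[
F_0(c)=\tfrac12\|c\|^2-\dist(c,\mathcal K)^2 .
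\]
Its gradient $2\Pi-I$ is $1$-Lipschitz, because $\Pi$ is firmly nonexpansive. We have
\[
\langle c^{n+j}+b^{n+j},c^n-b^n\rangle=\frac34\cos\frac{j\pi}3-\frac3{16}(-1)^j .
\]
This equals $9/16$ for $j=0,\pm1$ and $-9/16$ for $j=\pm2,3$. The maximum is attained at $j=0$, so $c^n-b^n$ is normal to $\mathcal K$ at $(c^n+b^n)/2$. Hence $\Pi c^n=(c^n+b^n)/2$, and $\nabla F_0(c^n)=b^n$.

\emph{Step 2: the convex part.} The expressions $\frac{11}6-3z^{-1}+\frac32z^{-2}-\frac13z^{-3}$ and $3z^{-1}-3z^{-2}+z^{-3}$ take the values $-\frac1{12}+\frac{3\sqrt3}4\mathrm i$ and $2$ at $z=\omega$. At $z=-1$ they take the values $\frac{20}3$ and $-7$. Forming \eqref{eq:R} with $f=\nabla F_0$ and $M=0$, we therefore get
\[
w^n:=-\cR^n(c)=\Big(\Big(\frac{211}{192}-\frac{57\sqrt3}{64}\,\mathrm i\Big)\omega^n,\ \frac{15}4(-1)^n\eta\Big).
\]
Consequently,
\[
\langle w^{n+j},c^n\rangle=\frac{211}{192}\cos\frac{j\pi}3+\frac{57\sqrt3}{64}\sin\frac{j\pi}3+\frac{405}{1024}(-1)^j .
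\]
For $j=0,1,2$ the values are $4591/3072$, $4577/3072$ and $3631/3072$. For $j=3,4,5$ they are the negatives of these. The maximum is again attained at $j=0$. Define
\[
H_0(c)=\max_{0\le j\le5}\langle w^j,c\rangle\quad\text{if }\|c\|\le2,\qquad H_0(c)=+\infty\quad\text{otherwise}.
\]
Since $\|c^n\|<2$, we have $w^n\in\partial H_0(c^n)$. Thus $\{c^n\}_n$ satisfies \eqref{eq:w} for the pair $(H_0,F_0)$.

\emph{Step 3: reaching the orbit from equal starting points.} Let $\tilde c^n=c^{\max\{n,0\}}$ and $\tilde w^n=-\cR^n(\tilde c)$. Then $\tilde w^n=w^n$ for $n\ge3$. A fourth coordinate will accommodate $\tilde w^1$ and $\tilde w^2$. For $R>0$, put
\[
\xi^{-2}=\xi^{-1}=\xi^0=7R,\qquad\xi^1=4R,\qquad\xi^2=R,\qquad\xi^n=0\quad(n\ge3),
\]
and let $h(\xi)=\frac s6\big(5R|\xi|+\frac72\xi^2\big)$. Form \eqref{eq:R} for this scalar sequence with $f=0$ and $M=0$. For $n=1,2,3,\dots$, the numbers $\varrho^n:=-\cR^n(\xi)$ are $sR/6$ times
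\[
33,\ 12,\ -4,\ -1,\ 2,\ 0,\ 0,\ \dots
\]
Hence $\varrho^n\in\partial h(\xi^n)$ for all $n\ge1$.

Set $x^n=(\tilde c^n,\xi^n)\in\mathbb R^4$ and $H_*(c,\xi)=H_0(c)+h(\xi)$. Define the affine functions
\[
\ell_i(x)=H_*(x^i)+\langle(\tilde w^i,\varrho^i),x-x^i\rangle,\qquad i=1,2 .
\]
If $n\ge0$ and $n\ne i$, then $|\xi^n-\xi^i|\ge R$. The strong convexity of $h$ then gives
\[
H_*(x^n)-\ell_i(x^n)\ge\frac{7s}{12}R^2+\big[H_0(c^n)-H_0(c^i)-\langle\tilde w^i,c^n-c^i\rangle\big].
\]
The bracket takes finitely many values, none of which depends on $R$. Fix $R$ so large that the right side is always positive, and put
\[
H=\max\{H_*,\ell_1,\ell_2\},\qquad F(c,\xi)=F_0(c).
\]
Then $H\ge\ell_i$ with equality at $x^i$, and $H\ge H_*$ with equality at every $x^n$. It follows that $(\tilde w^n,\varrho^n)\in\partial H(x^n)$ for all $n\ge1$. This is \eqref{eq:w}, and the subproblems have unique solutions. So Algorithm \ref{alg} generates $\{x^n\}_n$.

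Finally, $H$ is proper, closed and convex, and $H$ and $F$ are semi-algebraic. The objective is level-bounded, because $\|c\|\le2$ on its domain and $h$ is coercive.
\end{proof}

\subsection{The SCAD and Ginzburg-Landau models}

In the SCAD regularized least squares problem of \cite[Section 3.1]{WS}, the objective is nonnegative and semi-algebraic, and $L=1/9$. The step size there is limited to $\delta t<72/77\approx0.94$. Theorem \ref{thm:global} applies for $\delta t<54/7\approx7.71$. In particular, every bounded sequence of iterates converges in that range.

The graph Ginzburg-Landau model of \cite[Section 3.2]{WS} has a convex quadratic $H\ge0$ and $F(x)=\sum_iW(x_i)$, with $W(\xi)=(\xi^2-1)^2/(4\epsilon)$. This gradient is not globally Lipschitz. For $R\ge1$, replace $W$ outside $[-R,R]$ by its second-order Taylor polynomials at $\pm R$, and call the new objective $E_R$. It is level-bounded and semi-algebraic. Its smooth part has $L=(3R^2-1)/\epsilon$, and (S2) gives convergence for $E_R$ whenever $\delta t<80/(77L)$.

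\begin{remark}
Under (S1), the truncation can be removed. Let $x^{-2}=x^{-1}=x^0$, and choose $R\ge1$ with $W(R)\ge E(x^0)$. Then $\max_i|x_i^0|\le R$ and $E_R(x^0)=E(x^0)$. The proof of Proposition \ref{prop:descent} applies to $E_R$ with $m=0$ and without an error term, since $v^0=0$ and $\cR^n(u)=-w^n$ for $1\le n\le N$. It gives $E_R(x^N)\le E_R(x^0)\le W(R)$, and hence $\max_i|x_i^N|\le R$ for all $N$. The iterates for $E_R$ and for $E$ therefore coincide. So the algorithm converges for the original quartic model whenever $\delta t<6\epsilon/(7(3R^2-1))$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The step size condition $\delta t<8/(77L)$ for the convergence of 3BapDCA$_{\mathrm e}$ can be replaced by $\delta t<6/(7L)$, for every $M\succeq0$ and all extrapolation parameters in $[0,1]$. When $H$ is quadratic or $F+\frac L4\|\cdot\|^2$ is convex, the exact limit is $80/(77L)$, the value predicted by linear stability. For the full class \eqref{eq:problem}, the limit of $L\delta t$ is strictly smaller and lies in $[6/7,\,192/209]$. Its exact value remains open.

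\end{document}
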